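\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Fish}{\mathcal{I}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ball}{\overline{\mathbb{B}}}
\newcommand{\di}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\Crefname{assumption}{Assumption}{Assumptions}

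\begin{document}
\title{Entropic smoothing and the query complexity of improper\\ Wasserstein distributionally robust learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic smoothing replaces the inner maximization of Wasserstein distributionally robust optimization by sampling. We determine how much sampling is needed when the learner may return a randomized predictor, which is compared with the best model for the unregularized problem. We consider the quadratic cost on $\R^d$, with budget $\rho$, and bounded losses that are convex and Lipschitz in the parameter but only measurable in the data. If the data have Fisher information at most $I$, entropic smoothing reaches excess robust risk $\varepsilon$ with $\exp(O(\sqrt{\rho I}/\varepsilon))\,\mathrm{poly}(1/\varepsilon)$ queries to the model, whatever the dimension. We prove a lower bound for all learners, including those that make queries at prediction time. For $d\geq10$ and small $\varepsilon$, the optimal exponent is of order $d\log(1+\min\{\sqrt{\rho I},d\}/(d\varepsilon))$, up to an additive $O(\log(1/\varepsilon))$, and entropic smoothing attains it. For arbitrary data perturbed by Gaussian noise, with fixed noise level, budget and small accuracy, the query complexity is $\exp(\Theta(\sqrt d))$, whereas returning a model of the original class requires $\Omega(2^d)$ queries.
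\end{abstract}

\section{Introduction}

Wasserstein distributionally robust optimization (WDRO) judges a model by its worst expected loss over the distributions that can be reached from a nominal one within a transport budget. Let $P$ be the law of a feature vector $\xi\in\R^d$ and a label $y$. For a predictor $f$, a loss $L$ with values in $[0,1]$ and a budget $\rho>0$, the robust risk is
\begin{equation}\label{eq:risk}
\Risk(f):=\sup\Big\{\E\,L(f(\zeta),y)\ :\ (\xi,y)\sim P,\quad \E\|\zeta-\xi\|^2\leq\rho\Big\},
\end{equation}
where the supremum runs over joint laws of $(\xi,\zeta,y)$. Given a family $(f_\theta)_{\theta\in\Theta}$, the aim is to approach $\Risk^*:=\inf_{\theta}\Risk(f_\theta)$. With $\ell(\theta,z,y):=L(f_\theta(z),y)$, duality leads to the objective
\begin{equation}\label{eq:dual}
F(\theta,\lambda):=\lambda\rho+\E_{(\xi,y)\sim P}\Big[\sup_{z\in\R^d}\big\{\ell(\theta,z,y)-\lambda\|z-\xi\|^2\big\}\Big].
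\end{equation}
The inner problem is usually nonconcave. Entropic smoothing \cite{wang2021sinkhorn,azizian2023} replaces it by a log-integral-exp at a level $\beta>0$, which is estimated from $m$ random points.

Le \cite{le2025} proved that, for differentiable losses and empirical $P$, the resulting gradients approach the subdifferential of $F$, and derived convergence guarantees for stochastic gradient methods. The sample sizes in these guarantees are not explicit. That paper also leaves open which smoothing levels are needed for good learning performance.

If the output has to be one of the models $f_\theta$, the answer is discouraging. The loss may have narrow peaks that lie close to most data points and that no sampler finds, so that about $2^d$ queries are needed even for Gaussian data (\Cref{prop:proper}). However, adding noise to the input at prediction time removes such peaks, whether or not they were found. We therefore consider \emph{improper} learners, which may return any randomized predictor. The benchmark remains $\Risk^*$, with the same distribution and the same budget.

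\paragraph{Contributions.}
Let $\Fish(P)$ be the Fisher information of the features given the label. In \Cref{sub:approx} we show that the entropic objective, suitably normalized, is an upper bound on the robust risk of $f_\theta$ with Gaussian input noise. We also show that its infimum in $\lambda$ is at most
\[
\Risk(f_\theta)+\frac\beta2\sqrt{\rho\,\Fish(P)}.
\]
This holds for every measurable loss with values in $[0,1]$. For losses that are also convex and Lipschitz in $\theta$, it yields a stochastic gradient method with an explicit smoothing level and an explicit sample size (\Cref{sub:sgd}).

Our main result is that no learner does substantially better in this setting. Let $T^*$ be the smallest number of queries that guarantees excess robust risk $\varepsilon$. For $d\geq10$ and $\varepsilon$ below an absolute constant, \Cref{sub:complexity} gives the following estimates, up to an additive $O(\log(1/\varepsilon))$.
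\begin{itemize}
\item Over all distributions with $\Fish(P)\leq I$, where $I\in(0,\infty]$,
\[
\log T^*\asymp d\log\Big(1+\frac{\min\{\sqrt{\rho I},d\}}{d\,\varepsilon}\Big).
\]
Once $d\geq\sqrt{\rho I}/\varepsilon$, this is of order $\sqrt{\rho I}/\varepsilon$ and no longer depends on $d$.
\item Over all distributions whose features contain independent $\Normal(0,\tau^2\Id)$ noise, and for fixed $\varepsilon$,
\[
\log T^*\asymp\min\{s^2\sqrt d,\ s\sqrt d,\ d\},\qquad s:=\sqrt\rho/\tau .
\]
For fixed $s$ the complexity is $\exp(\Theta(\sqrt d))$.
\end{itemize}
Entropic smoothing attains both upper bounds. The lower bounds allow any fixed number of training examples and adaptive queries at prediction time.

\subsection{Connections with related literature}

\paragraph{Entropic smoothing.}
The analyses in \cite{azizian2023,le2025,liu2025} compare the smoothed and unsmoothed objectives at the same model. They use regularity of the loss in $z$, and their error bounds have order $d\beta|\log\beta|$. The complexity results of \cite{wang2021sinkhorn} concern the regularized problem. The method of \cite{sinha2018} treats the penalized problem without regularization, but needs $\lambda$ to be large enough for the inner problem to be concave. We compare the smoothed objective with two different predictors, one on each side. We know of no earlier query bound that is subexponential in $d$ for arbitrary black-box dependence on $z$ and for the benchmark $\Risk^*$.

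\paragraph{Randomized smoothing and improper learning.}
Input noise is a standard way of certifying robustness \cite{lecuyer2019,cohen2019}, also against Wasserstein shifts \cite{yang2020,kumar2022}. Improper learners are known to be statistically necessary for adversarially robust learning of general VC classes \cite{montasser2019}, and query models for certification were studied in \cite{ashtiani2020}. The closest learning guarantee is due to Ashtiani, Pathak and Urner \cite{ashtiani2023}. In a realizable setting with pointwise attacks, they show that training on perturbed data and then smoothing the classifier competes with the best model for a radius larger by a factor $1+\gamma$. That method uses $(1+1/\gamma)^{O(d)}$ perturbed examples. Our algorithm follows the same pattern. The improvement in the exponent comes from the fact that noise moves a regular distribution much less than it moves each point. Our Gaussian data model is that of smoothed analysis \cite{spielman2004}.

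\paragraph{Functional inequalities.}
The upper bound rests on known tools: Harnack inequalities \cite{wang1997,bobkov2001}, an infimum-convolution inequality for heat kernels \cite{bakry2012}, and the speed of the heat flow in Wasserstein space \cite{ambrosio2008}. The chain of inequalities \eqref{eq:chain} below is due to Bakry, Gentil and Ledoux \cite[Section~5]{bakry2015}, who use it to commute the heat and Hopf--Lax semigroups. Fisher information also controls the bias of entropic optimal transport \cite{chizat2020}. Our treatment of the multiplier follows the concavity argument of \cite{zhang2024}, and second-moment bounds are standard in importance sampling \cite{agapiou2017}.

\paragraph{Lower bounds.}
Hiding a small region from an oracle algorithm is classical \cite{nemirovsky1983}. Against an improper learner this is not enough, because the adversarial input itself reveals the hidden region. We build configurations that remain ambiguous after they have been revealed. One of them uses two orthogonal spheres, as in Lenz's construction for the unit distance problem \cite{erdos1960}.

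\subsection{Organization of the paper}
\Cref{sec:main} states the results. \Cref{sec:smoothing} studies entropic smoothing of a single bounded function, and \Cref{sec:lower} constructs the hard instances. \Cref{sec:proofs} deduces the main results from these two sections.

\paragraph{Notations and essential definitions.}
We write $\ball(x,r)$ for a closed Euclidean ball, $\Pi_\Theta$ for the projection onto $\Theta$, and $\clip$ for the projection onto $[-1,1]$. Labels and predictions lie in Polish spaces $\mathcal Y$ and $\mathcal A$. All data distributions satisfy $\E\|\xi\|^2<\infty$. For a randomized predictor, the expectation in \eqref{eq:risk} includes its internal randomness, which is independent of $(\xi,\zeta,y)$.

For a Borel function $\varphi:\R^d\times\mathcal Y\to[0,1]$, we define $\Risk(\varphi)$ by \eqref{eq:risk} with $\varphi(\zeta,y)$ in place of $L(f(\zeta),y)$. For $\lambda>0$ we set $\varphi^\lambda(x,y):=\sup_z\{\varphi(z,y)-\lambda\|z-x\|^2\}$. This function takes values in $[0,1]$ and is Lipschitz in $x$. It is universally measurable, and approximate maximizers can be selected in a universally measurable way \cite[Propositions~7.47 and~7.50]{bertsekas1978}. The definitions give the weak duality inequality
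\begin{equation}\label{eq:weak}
\Risk(\varphi)\leq\lambda\rho+\E_P[\varphi^\lambda].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Approximation of the robust risk}\label{sub:approx}

\begin{assumption}\label{ass:bounded}
The maps $(\theta,z)\mapsto f_\theta(z)\in\mathcal A$ and $L:\mathcal A\times\mathcal Y\to[0,1]$ are Borel.
\end{assumption}

Fix a smooth convex function $V:\R^d\to\R$ with Lipschitz gradient. Let $K_t(x)$ be the law at time $t$ of the diffusion
\[
\di X_s=-\tfrac12\nabla V(X_s)\,\di s+\di B_s,\qquad X_0=x,
\]
where $B$ is a standard Brownian motion. The main case is $V=0$, for which $K_t(x)=\Normal(x,t\,\Id)$. Other choices allow one to use prior knowledge of the feature distribution. If $\xi$ has conditional densities $p_y\in W^{1,1}_{\mathrm{loc}}(\R^d)$ given $y$, we set
\[
\Fish_V(P):=\E\,\|\nabla\log p_y(\xi)+\nabla V(\xi)\|^2,
\]
and otherwise $\Fish_V(P):=\infty$. We write $\Fish:=\Fish_0$ and consider two classes of distributions.
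\begin{itemize}
\item For $I\in(0,\infty]$, $\mathcal F_I$ is the set of $P$ with $\Fish(P)\leq I$. The class $\mathcal F_\infty$ includes empirical distributions.
\item For $\tau>0$, $\mathcal G_\tau$ is the set of laws of $(\xi_0+\tau\Gamma,y)$, where $(\xi_0,y)$ is arbitrary and $\Gamma\sim\Normal(0,\Id)$ is independent of it. By convexity of Fisher information, $\mathcal G_\tau\subset\mathcal F_{d/\tau^2}$.
\end{itemize}

For $\beta,\lambda>0$ we always set $t:=\beta/(2\lambda)$, and we define
\begin{equation}\label{eq:Fbeta}
F^\beta(\theta,\lambda):=\lambda\rho+\E_{(\xi,y)\sim P}\Big[\beta\log\E_{z\sim K_t(\xi)}\,e^{\ell(\theta,z,y)/\beta}\Big].
\end{equation}
For $V=0$, this is the entropic smoothing of \eqref{eq:dual} with respect to Lebesgue measure, minus the term $\frac{d\beta}2\log(\pi\beta/\lambda)$. Let $f_{\theta,t}$ be the randomized predictor that, on input $x$, draws $z\sim K_t(x)$ and returns $f_\theta(z)$. Finally, let $\Delta_\beta$ be the smallest applicable quantity among
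\begin{equation}\label{eq:Delta}
\frac\beta2\sqrt{\rho\,\Fish_V(P)},\qquad
\sqrt{2d\beta}\quad(\text{if }V=0),\qquad
\frac{\sqrt{\beta\rho}\;d^{1/4}}{\tau}\quad(\text{if }V=0\text{ and }P\in\mathcal G_\tau).
\end{equation}

\begin{theorem}[Approximation]\label{th:approx}
Under \Cref{ass:bounded}, for all $\beta>0$ and $\theta\in\Theta$,
\begin{enumerate}
\item $\Risk(f_{\theta,t})\leq F^\beta(\theta,\lambda)$ for every $\lambda>0$, where $t=\beta/(2\lambda)$;
\item $\inf_{\lambda>0}F^\beta(\theta,\lambda)\leq\Risk(f_\theta)+\Delta_\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}See \Cref{sub:proof_upper}.\end{proof}

Thus a pair $(\theta,\lambda)$ that minimizes $F^\beta$ within $\eta$ gives a predictor with robust risk at most $\Risk^*+\Delta_\beta+\eta$, with no convexity assumption. The theorem does not assert that $F^\beta$ is close to $F$, which is false in general.

\subsection{A stochastic gradient method with explicit sample size}\label{sub:sgd}

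\begin{assumption}\label{ass:convex}
There are $G,D>0$ such that $\Theta\subset\R^p$ is compact and convex with diameter at most $D$, each $\ell(\cdot,z,y)$ is convex, and $\nabla_\theta\ell$ is a Borel selection of subgradients with $\|\nabla_\theta\ell\|\leq G$.
\end{assumption}

A \emph{query} is a triple $(\theta,z,y)$, and the oracle answers with $f_\theta(z)$, $\ell(\theta,z,y)$ and $\nabla_\theta\ell(\theta,z,y)$. We sample from either of two reference distributions $\pi_0(\xi)$, each with a constant $M_\beta$:
\begin{align}
\pi_0(\xi)&=K_t(\xi), & M_\beta&=e^{2/\beta}, &&\text{for any }V,\label{eq:ref1}\\
\pi_0(\xi)&=\Normal\Big(\xi,\Big(1+\frac2{d\beta}\Big)t\,\Id\Big), & M_\beta&=\Big(1+\frac4{d\beta}\Big)^d, &&\text{for }V=0.\label{eq:ref2}
\end{align}
A \emph{batch} at level $\lambda$ consists of an example $(\xi,y)\sim P$ and independent points $z_1,\dots,z_m\sim\pi_0(\xi)$. It defines
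\begin{equation}\label{eq:Hhat}
\widehat H(\theta):=\beta\log\frac{\sum_{i=1}^m w_i\,e^{\ell(\theta,z_i,y)/\beta}}{\sum_{i=1}^m w_i},\qquad w_i:=\frac{\di K_t(\xi)}{\di\pi_0(\xi)}(z_i).
\end{equation}
We write $\nabla\widehat H(\theta)$ for the average of the vectors $\nabla_\theta\ell(\theta,z_i,y)$ with weights proportional to $w_ie^{\ell(\theta,z_i,y)/\beta}$. For $V=0$, this has the form of the sampled $\theta$-gradient of \cite{le2025}, with a Gaussian reference centered at the example.

\begin{algorithm}[H]
\caption{Entropic smoothing with a randomized output}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\beta>0$ and $\eta\in(0,1/2]$.
\STATE Set $m=\lceil M_\beta/\eta^2\rceil$, $J=\lceil2/\eta\rceil$ and $N=\lceil(G^2D^2+2\log(2J))/\eta^2\rceil$.
\FOR{$j=1,\dots,J$}
\STATE Set $\lambda_j=j\eta/\rho$ and $t_j=\beta/(2\lambda_j)$. Pick $\theta_0\in\Theta$.
\FOR{$k=0,\dots,N-1$}
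\STATE Draw a fresh batch at level $\lambda_j$ and set $\theta_{k+1}=\Pi_\Theta\big(\theta_k-\frac{D}{G\sqrt N}\nabla\widehat H(\theta_k)\big)$.
\ENDFOR
\STATE Set $\bar\theta_j=\frac1N\sum_{k<N}\theta_k$.
\STATE Let $\widehat F_j$ be the average of $\lambda_j\rho+\widehat H(\bar\theta_j)$ over $N$ fresh batches at level $\lambda_j$.
\ENDFOR
\STATE \textbf{Return} $\hat f=f_{\bar\theta_{\hat\jmath},t_{\hat\jmath}}$, where $\hat\jmath$ minimizes $\widehat F_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Guarantee for the algorithm]\label{th:sgd}
Under Assumptions \ref{ass:bounded} and \ref{ass:convex}, the output of \Cref{alg:main} satisfies
\[
\E\,\Risk(\hat f)\leq\Risk^*+\Delta_\beta+4\eta .
\]
Training uses $O((G^2D^2+\log(1/\eta))\eta^{-3})$ examples, with $\lceil M_\beta/\eta^2\rceil$ queries for each. A prediction uses one query.
\end{theorem}
\begin{proof}See \Cref{sub:proof_upper}.\end{proof}

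If $\Fish_V(P)\leq I<\infty$, then excess risk $\varepsilon$ is reached with \eqref{eq:ref1}, $\eta=\varepsilon/8$ and
\[
\beta=\frac{\varepsilon}{\sqrt{\rho I}},\qquad m=\Big\lceil\frac{64}{\varepsilon^2}\exp\Big(\frac{2\sqrt{\rho I}}{\varepsilon}\Big)\Big\rceil .
\]
When the density of $\xi$ is known and proportional to $e^{-V}$, only the labels contribute to $\Fish_V$. For example, let $\xi\sim\Normal(0,\Id)$, and let $y$ be a binary label whose conditional log-odds are $b$-Lipschitz in $\xi$. With $V=\|\cdot\|^2/2$, Bayes' formula gives $\Fish_V(P)\leq b^2$ in every dimension.

\subsection{Optimal query complexity}\label{sub:complexity}

A \emph{learner with budget $T$} knows $\Theta$, $L$ and $\rho$. It receives $n$ independent examples from $P$, where $n$ is any finite number fixed in advance. It makes adaptive, possibly random queries and returns a randomized predictor $\hat f$, which may itself call the oracle. Training and one prediction use at most $T$ queries in total. The learner is \emph{proper} if $\hat f=f_{\hat\theta}$ for some $\hat\theta\in\Theta$.

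The learner is \emph{$\varepsilon$-accurate} on a class $\mathcal P$ if $\E\,\Risk(\hat f)\leq\Risk^*+\varepsilon$ for every problem with $P\in\mathcal P$ that satisfies Assumptions \ref{ass:bounded} and \ref{ass:convex} with $G=D=1$. We denote by $T^*(\mathcal P,\rho,\varepsilon)$ the smallest budget $T\geq1$ of an $\varepsilon$-accurate learner. Below, $c,C>0$ are absolute constants.

\begin{theorem}[Bounded Fisher information]\label{th:fisher}
Let $d\geq10$, $\rho>0$, $I\in(0,\infty]$ and $0<\varepsilon\leq10^{-5}$. Set
\[
\mathcal E:=d\log\Big(1+\frac{\min\{\sqrt{\rho I},d\}}{d\,\varepsilon}\Big).
\]
Then
\[
c\,\mathcal E-C\ \leq\ \log T^*(\mathcal F_I,\rho,\varepsilon)\ \leq\ C\,\mathcal E+C\log(1/\varepsilon).
\]
\end{theorem}

\begin{theorem}[Data with Gaussian noise]\label{th:gauss}
Let $d\geq10$, $\rho,\tau>0$ and $0<\varepsilon\leq1/40$. Set $s:=\sqrt\rho/\tau$ and $\mathcal E':=\min\{s^2\sqrt d,\,s\sqrt d,\,d\}$. Then
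\[
c\,\mathcal E'-C\ \leq\ \log T^*(\mathcal G_\tau,\rho,\varepsilon)\ \leq\ C\varepsilon^{-2}\mathcal E'+C\log(1/\varepsilon).
\]
\end{theorem}

In both theorems the upper bound is attained by \Cref{alg:main} with $V=0$ and the reference \eqref{eq:ref2}. By \Cref{th:gauss}, for fixed $\varepsilon\leq1/40$, a number of queries polynomial in $d$ suffices on $\mathcal G_\tau$ if and only if $\sqrt\rho=O(\tau d^{-1/4}\sqrt{\log d})$. For comparison, a standard hiding argument shows that proper learners have no such regime.

\begin{proposition}[Proper learners]\label{prop:proper}
For all $d\geq1$ and $\rho,\tau>0$, a proper learner that is $1/4$-accurate on the single distribution $P=\Normal(0,\tau^2\Id)\otimes\delta_1$ has budget $T>2^d/15$.
\end{proposition}

These three statements are proved in \Cref{sub:proof_complexity}.

\section{Entropic smoothing of bounded functions}\label{sec:smoothing}

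Throughout this section, $\varphi:\R^d\times\mathcal Y\to[0,1]$ is Borel. We write $K_t\varphi(x,y):=\E_{z\sim K_t(x)}\varphi(z,y)$, and we omit $y$ when it is fixed. We denote by $PK_t$ the law of $(z,y)$, where $(\xi,y)\sim P$ and $z\sim K_t(\xi)$.

\subsection{On the kernels \texorpdfstring{$K_t$}{Kt}}

\begin{lemma}[Known inequalities]\label{lem:known}
Let $t>0$ and $x,x'\in\R^d$.
\begin{enumerate}
\item The measures $K_t(x)$ and $K_t(x')$ are equivalent, and
\[
\KL\big(K_t(x')\,\|\,K_t(x)\big)\leq\frac{\|x-x'\|^2}{2t},\qquad
\int\Big(\frac{\di K_t(x')}{\di K_t(x)}\Big)^2\di K_t(x)\leq e^{\|x-x'\|^2/t}.
\]
\item If $\psi$ is bounded and continuous and $Q_t\psi(z):=\inf_u\{\psi(u)+\|u-z\|^2/(2t)\}$, then $\log K_t(e^{Q_t\psi})\leq K_t\psi$.
\item There is a triple $(\xi,\xi',y)$ with $(\xi,y)\sim P$, $(\xi',y)\sim PK_t$ and $\E\|\xi-\xi'\|^2\leq t^2\Fish_V(P)/4$.
\end{enumerate}
\end{lemma}
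\begin{proof}
The kernel $K_t$ is the semigroup of \cite{bakry2015} at time $t/2$, and it has nonnegative curvature because $V$ is convex. Item 1 is the dual form of the log-Harnack inequality and of Wang's Harnack inequality with exponent $2$ \cite[(7) and (5)]{bakry2015}. Item 2 is proved in \cite{bakry2012} and stated in this form in \cite[Section~5(ii)]{bakry2015}.

For item 3, assume $\Fish_V(P)<\infty$ and fix $y$. The curve $s\mapsto p_yK_s$ is the Wasserstein gradient flow of the geodesically convex functional $p\mapsto\frac12\int p(\log p+V)$. Its speed equals the slope of this functional, which does not increase along the flow and starts at $\frac12\|\nabla\log p_y+\nabla V\|_{L^2(p_y)}$ \cite[Sections~10.4 and~11.2]{ambrosio2008}. Hence $W_2(p_y,p_yK_t)\leq\frac t2\|\nabla\log p_y+\nabla V\|_{L^2(p_y)}$. Choose optimal couplings measurably in $y$, square, and integrate.
\end{proof}

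For $t=\beta/(2\lambda)$, items 1 and 2 give the chain of \cite[Section~5(ii)]{bakry2015}:
\begin{equation}\label{eq:chain}
(K_t\varphi)^\lambda\ \leq\ \beta\log K_t\big(e^{\varphi/\beta}\big)\ \leq\ K_t(\varphi^\lambda).
\end{equation}
Indeed, the Gibbs variational principle gives $\beta\log K_t(e^{\varphi/\beta})(x)\geq K_t\varphi(x')-\lambda\|x-x'\|^2$ for every $x'$. For the second inequality, apply item 2 to $\psi=\varphi^\lambda/\beta$, for which $Q_t\psi\geq\varphi/\beta$.

\subsection{Comparison with the robust risk}

\begin{lemma}\label{lem:compare}
There is $\lambda^*\in[0,1/\rho]$ such that, for all $\beta,u>0$, with $\lambda=\lambda^*+u/\rho$ and $t=\beta/(2\lambda)$,
\[
\lambda\rho+\E_P\big[\beta\log K_t(e^{\varphi/\beta})\big]\ \leq\ \Risk(\varphi)+u+\frac{\Delta_\beta^2}{4u}.
\]
\end{lemma}
\begin{proof}
Let $v(\rho')$ be the robust risk of $\varphi$ with budget $\rho'\geq0$. The function $v$ is nondecreasing with values in $[0,1]$. It is concave, since joint laws can be mixed. Let $\lambda^*\geq0$ be a supergradient of $v$ at $\rho$. Comparing $v(0)$ with $v(\rho)$ gives $\lambda^*\rho\leq1$. Moreover,
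\begin{equation}\label{eq:supergrad}
\E\big[\varphi(\zeta,y)-\lambda^*\|\zeta-\xi\|^2\big]\leq\Risk(\varphi)-\lambda^*\rho
\end{equation}
whenever $(\xi,y)\sim P$ and $\E\|\zeta-\xi\|^2<\infty$.

Let $(\xi,\xi',y)$ be any triple with $(\xi,y)\sim P$ and $\delta^2:=\E\|\xi-\xi'\|^2<\infty$. For $\eta>0$, select $\zeta$ such that $\varphi(\zeta,y)-\lambda\|\zeta-\xi'\|^2\geq\varphi^\lambda(\xi',y)-\eta$. Then $\|\zeta-\xi'\|^2\leq(1+\eta)/\lambda$, so \eqref{eq:supergrad} applies. For $0\leq\lambda^*<\lambda$, maximizing a concave quadratic in $\zeta$ gives
\begin{equation}\label{eq:quadratic}
\lambda^*\|\zeta-\xi\|^2-\lambda\|\zeta-\xi'\|^2\leq\frac{\lambda\lambda^*}{\lambda-\lambda^*}\|\xi-\xi'\|^2 .
\end{equation}
Combining these inequalities and letting $\eta\to0$, we obtain
\begin{equation}\label{eq:shift}
\lambda\rho+\E\,\varphi^\lambda(\xi',y)\leq\Risk(\varphi)+u+\frac{\rho\lambda\lambda^*\delta^2}{u}.
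\end{equation}

By \eqref{eq:chain}, it suffices to bound $\lambda\rho+\E_{PK_t}[\varphi^\lambda]$. We treat the three quantities in \eqref{eq:Delta} in turn.

First, with the triple of \Cref{lem:known}.3, we have $\rho\lambda\lambda^*\delta^2\leq\rho\lambda^2t^2\Fish_V(P)/4=\beta^2\rho\,\Fish_V(P)/16$.

Second, if $V=0$, take $\xi'=\xi+\sqrt t\,\Gamma$ with an independent standard Gaussian vector $\Gamma$. Then $\rho\lambda\lambda^*\delta^2\leq\lambda td=d\beta/2$.

Third, let $V=0$ and $P\in\mathcal G_\tau$. The relative entropy of $\Normal(0,(\tau^2+t)\Id)$ with respect to $\Normal(0,\tau^2\Id)$ is at most $dt^2/(4\tau^4)$. By Pinsker's inequality and $t\leq\beta\rho/(2u)$,
\[
\E_{PK_t}[\varphi^\lambda]-\E_P[\varphi^\lambda]\leq\frac{t\sqrt d}{\sqrt8\,\tau^2}\leq\frac{\beta\rho\sqrt d}{4u\tau^2}.
\]
We conclude by applying \eqref{eq:shift} with $\xi'=\xi$.
\end{proof}

\subsection{Sampling}

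The sampled quantity need not be close to the middle term of \eqref{eq:chain}. It is enough that its expectation lies between the first two terms, up to a small error. This weaker requirement is what permits the sample size in \eqref{eq:ref2}.

\begin{lemma}\label{lem:sampling}
Fix $x\in\R^d$, $\beta,\lambda,\eta>0$ and $m\geq M_\beta/\eta^2$. Define $\widehat H$ by \eqref{eq:Hhat} with $\xi=x$ and with $\varphi$ in place of the loss, using \eqref{eq:ref1} or \eqref{eq:ref2}. Then
\[
(K_t\varphi)^\lambda(x)-\frac\eta2\ \leq\ \E\widehat H\ \leq\ \beta\log K_t(e^{\varphi/\beta})(x)+\frac\eta2 .
\]
\end{lemma}
\begin{proof}
Write $\pi_0=\pi_0(x)$. We first check that
\begin{equation}\label{eq:chi}
\int\Big(\frac{\di K_t(x')}{\di\pi_0}\Big)^2\di\pi_0\leq M_\beta\qquad\text{whenever }\|x'-x\|^2\leq\frac1\lambda=\frac{2t}\beta .
\end{equation}
For \eqref{eq:ref1}, this is \Cref{lem:known}.1. For \eqref{eq:ref2}, put $\kappa=4/(d\beta)$. The Gaussian integral equals
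\[
\Big(\frac{(1+\kappa/2)^2}{1+\kappa}\Big)^{d/2}\exp\Big(\frac{\|x'-x\|^2}{(1+\kappa)t}\Big)
\leq(1+\kappa)^{d/2}\exp\Big(\frac d2\cdot\frac{\kappa}{1+\kappa}\Big)\leq(1+\kappa)^d .
\]

Set $W_i=w_ie^{\varphi(z_i)/\beta}$, and let a bar denote an average over $i=1,\dots,m$. Then $\widehat H=\beta\log(\bar W/\bar w)\in[0,1]$. We have $\E\bar w=1$, and \eqref{eq:chi} gives $\E(1-\bar w)_+=\frac12\E|\bar w-1|\leq\eta/2$. Jensen's inequality for the probability measure with density $\bar w$ yields the upper bound:
\[
\E\widehat H\leq\E[\bar w\widehat H]+\frac\eta2\leq\beta\log\E\bar W+\frac\eta2 .
\]

For the lower bound, we show that $\E\widehat H\geq K_t\varphi(x')-\lambda\|x'-x\|^2-\eta/2$ for all $x'$. If $\lambda\|x'-x\|^2>1$, this follows from $\widehat H\geq0$. Otherwise, let $\omega_i=\frac{\di K_t(x')}{\di\pi_0}(z_i)$. The log-sum inequality and the bound $a\log(a/b)\geq a-b$ give
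\[
\frac{\bar\omega\widehat H}{\beta}=\bar\omega\log\frac{\bar W}{\bar\omega}+\bar\omega\log\frac{\bar\omega}{\bar w}
\geq\frac1m\sum_{i=1}^m\omega_i\log\frac{W_i}{\omega_i}+\bar\omega-\bar w .
\]
Taking expectations and using \Cref{lem:known}.1, we get
\[
\E[\bar\omega\widehat H]\geq K_t\varphi(x')-\beta\KL\big(K_t(x')\,\|\,K_t(x)\big)\geq K_t\varphi(x')-\lambda\|x'-x\|^2 .
\]
Finally, $\E[\bar\omega\widehat H]-\E\widehat H\leq\E(\bar\omega-1)_+\leq\eta/2$ by \eqref{eq:chi}.
\end{proof}

\section{Hard instances for improper learners}\label{sec:lower}

All our instances have the form
\begin{equation}\label{eq:two_models}
\Theta=[0,1],\quad\mathcal A=[-1,1],\quad\mathcal Y=\{-1,0,1\},\quad f_\theta=(1-\theta)f_0+\theta f_1,\quad L(a,y)=\frac{1-ay}2 .
\end{equation}
They satisfy \Cref{ass:convex} with $G=D=1$, and a query at $z$ reveals at most $(f_0(z),f_1(z))$. The label $0$ has constant loss $1/2$.

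\subsection{Reduction to a local construction}

We describe one cluster of data, with a good model $g$ and a bad model $b$. Seen from the data, the two models look identical. Seen from the adversarial point, they differ but play symmetric roles.

\begin{definition}\label{def:gadget}
A \emph{gadget} in $\R^{d'}$ with noise $\tau$, radius $r$, gap $\gamma>0$ and visibility $q$ consists of the following random objects.
\begin{itemize}
\item A finite-dimensional random vector $\omega$, which determines a center $x_0$, a label $Y\in\{-1,1\}$ and functions $g,b,g^\circ$. The function $g^\circ$ depends only on $(x_0,Y)$.
\item A point $X=x_0+\tau\Gamma$, where $\Gamma\sim\Normal(0,\Id)$ is independent of $\omega$.
\item A point $Z$ with $\|Z-X\|\leq r$, an event $A$, and functions $\tilde g,\tilde b$, all determined by $(\omega,X)$.
\end{itemize}
The five functions map $\R^{d'}$ to $[-1,1]$, are jointly Borel, and vanish outside a deterministic ball. We require three properties.
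\begin{enumerate}[label=(G\arabic*)]
\item For some $\lambda>0$,
\[
\lambda r^2+\E\sup_z\big\{L(g(z),Y)-\lambda\|z-X\|^2\big\}\leq\tfrac12\Prob(A)-\gamma .
\]
\item Almost surely, for every $z$,
\[
\Prob\big((g,b)(z)\neq(g^\circ,g^\circ)(z)\ \big|\ x_0,Y\big)\leq q,\qquad
\Prob\big((g,b)(z)\neq(\tilde g,\tilde b)(z)\ \big|\ Z,\tilde g,\tilde b\big)\leq q .
\]
\item Conditionally on $A$, the triples $(\tilde g(Z+\cdot),\tilde b(Z+\cdot),Y)$ and $(\tilde b(Z+\cdot),\tilde g(Z+\cdot),-Y)$ have the same law.
\end{enumerate}
\end{definition}

A dilation multiplies $\tau$ and $r$ by the same factor and preserves $\gamma$ and $q$.

\begin{lemma}\label{lem:reduction}
Suppose that a gadget exists in dimension $d'\leq d$. Let $\alpha\in(0,1]$, $\rho=\alpha r^2$ and $I>\alpha d'/\tau^2$. Every learner that is $(\alpha\gamma/3)$-accurate on $\mathcal F_I\cap\mathcal G_\tau$ has budget $T>\gamma/(2q)$.
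\end{lemma}
\begin{proof}
Fix a learner with budget $T$ that uses $n$ examples.

\emph{A random instance.} Draw independently a uniform bit $\sigma$, copies $\omega_1,\dots,\omega_{n_1}$ of $\omega$, and translations $W_1,\dots,W_{n_1}\sim\Normal(0,S^2\Id)$ in $\R^{d'}$, where $S\geq\tau$. Define
\[
f_\sigma=\clip\sum_kg_k(\cdot-W_k),\qquad f_{1-\sigma}=\clip\sum_kb_k(\cdot-W_k),
\]
\[
P=\frac\alpha{n_1}\sum_k\Normal(W_k+x_{0,k},\tau^2\Id)\otimes\delta_{Y_k}+(1-\alpha)\,\Normal(0,S^2\Id)\otimes\delta_0 .
\]
If $d'<d$, append $d-d'$ independent $\Normal(0,S^2)$ features, which the models and the adversary ignore. They can be treated as part of the learner's randomness. Then $P\in\mathcal G_\tau$, and convexity of Fisher information gives $\Fish(P)\leq\alpha d'/\tau^2+d/S^2\leq I$ for large $S$. Below, expectations include the draw of the instance, and $o(1)$ refers to $S\to\infty$ followed by $n_1\to\infty$.

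\emph{The benchmark.} Apply \eqref{eq:weak} to $f_\sigma$, with the multiplier from (G1). The inner supremum can be restricted to the ball of radius $\lambda^{-1/2}$ around the data point. For a point of cluster $k$, this ball meets the translated support of another copy with probability $o(1)$. Therefore
\begin{equation}\label{eq:benchmark}
\E\,\Risk^*\leq\frac{1-\alpha}2+\alpha\Big(\frac{\Prob(A)}2-\gamma\Big)+o(1).
\end{equation}

\emph{The adversary.} Move a point $W_k+X_k$ of cluster $k$ to $W_k+Z_k$, and leave points with label $0$ in place. The cost is at most $\alpha r^2=\rho$. The copies are exchangeable, so
\begin{equation}\label{eq:attack}
\E\,\Risk(\hat f)\geq\frac{1-\alpha}2+\alpha\,\E L(\hat a,Y_1),
\end{equation}
where $\hat a$ is the prediction at $U:=W_1+Z_1$.

\emph{An ideal experiment.} Run training and prediction again, with the same randomness and two changes. Training examples from cluster $1$ are replaced by $(0,0)$; there are any with probability at most $n/n_1$. Queries are answered with $(\tilde g_1,\tilde b_1)$ in place of $(g_1,b_1)$, and with $(g_k^\circ,g_k^\circ)$ in place of $(g_k,b_k)$ for $k\geq2$. Let $\hat a'$ be the resulting prediction.

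Condition on $\sigma$, the translations, $(Z_1,\tilde g_1,\tilde b_1)$, $(x_{0,k},Y_k)_{k\geq2}$, the cluster indices and noises of the training examples, and the learner's randomness. This fixes all queries of the ideal experiment. With probability $1-o(1)$, the translated supporting balls are disjoint, so each query lies in at most one of them. By (G2) and independence of the copies, the real and ideal answers to that query then differ with conditional probability at most $q$. The experiments coincide until the first such difference. Hence
\begin{equation}\label{eq:ideal}
\Prob(\hat a\neq\hat a')\leq Tq+o(1).
\end{equation}

\emph{Symmetry.} Put $\phi_\sigma=\tilde g_1(Z_1+\cdot)$ and $\phi_{1-\sigma}=\tilde b_1(Z_1+\cdot)$. The ideal models are
\[
\clip\Big(\phi_i(\cdot-U)+\sum_{k\geq2}g_k^\circ(\cdot-W_k)\Big),\qquad i=0,1 .
\]
Thus $\hat a'$ is a function of $(\phi_0,\phi_1,U)$ and of variables independent of $(\sigma,\omega_1,X_1,W_1)$. Given $(\sigma,\omega_1,X_1)$, the law of $U$ is $\Normal(Z_1,S^2\Id)$. At a cost $o(1)$ in total variation, we may therefore replace $U$ by an independent $\Normal(0,S^2\Id)$ vector.

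Conditionally on the event $A$ of copy $1$, (G3) shows that $(\phi_0,\phi_1,Y_1)$ has the law of $(\phi_1,\phi_0,-Y_1)$. Since $\sigma$ is uniform, this is also the law of $(\phi_0,\phi_1,-Y_1)$. After the replacement of $U$, the conditional mean of $\hat a'Y_1$ is thus zero. As $L\geq0$, we get $\E L(\hat a',Y_1)\geq\Prob(A)/2-o(1)$.

Together with \eqref{eq:benchmark}--\eqref{eq:ideal}, this gives $\E[\Risk(\hat f)-\Risk^*]\geq\alpha(\gamma-Tq)-o(1)$. If $Tq\leq\gamma/2$, some instance has expected excess risk larger than $\alpha\gamma/3$.
\end{proof}

\subsection{Two orthogonal spheres}

In the first gadget, each possible center of one class is equally close to all possible centers of the other class. A center therefore gives no information about the direction of the attack.

\begin{lemma}\label{lem:spheres}
For $k\geq2$ and $\delta\in(0,1/8)$, there is a gadget in $\R^{2k}$ with
\[
r^2=\frac12,\qquad\tau^2=\frac{\delta^2}{32k},\qquad\gamma=\frac\delta8,\qquad q=(8\delta)^{(k-1)/2}.
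\]
\end{lemma}
\begin{proof}
Write $z=(z_+,z_-)\in\R^k\times\R^k$. Let $u_+,u_-$ be uniform on the unit sphere of $\R^k$, and let $Y$ be a uniform sign, all independent. Set $x_+=(u_+,0)$, $x_-=(0,u_-)$ and $\bar x=(x_++x_-)/2$. For $y=\pm1$, define
\[
f_\circ(z)=\clip\big(2\|z_+\|-2\|z_-\|\big)\mathbf 1_{\{\|z\|\leq3\}},\qquad\psi_y(z)=1-2(1-\delta)\|z-x_y\|^2,
\]
and let $\mathsf T_yf:=y\max\{yf,\psi_y\}$. We take
\[
g^\circ=\mathsf T_Yf_\circ,\qquad g=\tilde g=\mathsf T_Y\mathsf T_{-Y}f_\circ,\qquad b=\tilde b=\mathsf T_{-Y}\mathsf T_Yf_\circ .
\]
These functions take values in $[-1,1]$. They vanish for $\|z\|>3$, where $\psi_\pm<0$. Finally, let $x_0=x_Y$ and $Z=\bar x+\tau\Gamma$, and let $A$ be the sure event. Then $\|Z-X\|^2=1/2$. Changing $Y$ into $-Y$ exchanges $g$ and $b$ and fixes $Z$, which proves (G3).

\emph{Proof of (G1).} Since $Yg\geq\psi_Y$, we have $L(g(z),Y)\leq(1-\delta)\|z-x_0\|^2$. Take $\lambda=1-\delta/2$. By \eqref{eq:quadratic}, the left-hand side of (G1) is at most
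\[
\frac12-\frac\delta4+\frac2\delta\,\E\|X-x_0\|^2=\frac12-\frac\delta8 .
\]

\emph{Proof of (G2).} The second inequality is trivial. For the first, assume by symmetry that $Y=1$. If $\max\{f_\circ(z),\psi_+(z)\}\leq-\psi_-(z)$, then $g(z)=b(z)=g^\circ(z)$. We claim that otherwise
\begin{equation}\label{eq:cap}
\|z_--u_-/2\|^2\leq2\delta .
\end{equation}
If $\psi_+(z)>-\psi_-(z)$, then
\[
1+2\|z-\bar x\|^2=\|z-x_+\|^2+\|z-x_-\|^2<\frac1{1-\delta},
\]
and \eqref{eq:cap} follows. If $f_\circ(z)>-\psi_-(z)$, then $(1-\delta)\|z-x_-\|^2<(1+f_\circ(z))/2\leq1$. In particular $\|z\|<3$ and $f_\circ(z)>-1$, so that $(1+f_\circ(z))/2\leq\frac12+\|z_+\|-\|z_-\|$. Now
\[
\|z-x_-\|^2-\Big(\frac12+\|z_+\|-\|z_-\|\Big)=\Big(\|z_+\|-\frac12\Big)^2+\Big\|z_--\frac{u_-}2\Big\|^2+\big(\|z_-\|-\langle z_-,u_-\rangle\big).
\]
The left-hand side is at most $\delta\|z-x_-\|^2\leq2\delta$, and the three terms on the right are nonnegative. This proves \eqref{eq:cap}.

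Given $(x_0,Y)$, the vector $u_-$ is uniform, and \eqref{eq:cap} places it in a fixed ball of radius $\sqrt{8\delta}<1$. This ball meets the unit sphere in a cap smaller than a hemisphere, whose base has radius at most $\sqrt{8\delta}$. The area of such a cap is at most that of a hemisphere of radius $\sqrt{8\delta}$. Its probability is therefore at most $q$.
\end{proof}

\subsection{Decoy balls}

The first gadget needs $r/\tau$ of order at least $\sqrt{d'}$. For smaller radii, we surround a Gaussian cluster by many decoy clusters. A fixed query is unlikely to meet any of them, but a typical data point is close to one.

\begin{lemma}\label{lem:decoys}
Let $d\geq10$, $0<s\leq\sqrt d$ and $q:=12\exp(-10^{-5}\sqrt d\min\{s,s^2\})$. If $q\leq0.02$, there is a gadget in $\R^d$ with noise $1$, radius $r=1.2s$, gap $0.09$ and visibility $q$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Set
\[
w=\max\{s,10\},\quad R=\sqrt d+3w,\quad t_0=\frac s{40w},\quad t_1=t_0+\frac s{10R},\quad h=t_1R+s=t_0R+1.1s .
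\]
Then $h\leq R/2$ and $R\leq11\sqrt d$. Let $\Psi(t)=\Prob(\langle u,e\rangle\geq t)$, where $u$ is uniform on the unit sphere and $\|e\|=1$. The density of $\langle u,e\rangle$ is proportional to $(1-t^2)^{(d-3)/2}$, and its logarithmic derivative is at most $-(d-3)t_0$ on $[t_0,1)$. Hence
\[
\log\frac{\Psi(t_0)}{\Psi(t_1)}\geq(d-3)t_0(t_1-t_0)=\frac{(d-3)s^2}{400wR}\geq10^{-5}\sqrt d\min\{s,s^2\}.
\]
With $n_0:=\lceil5/\Psi(t_0)\rceil\leq6/\Psi(t_0)$, we obtain $n_0\Psi(t_1)\leq q/2$.

\emph{Construction.} Let $u_1,\dots,u_{n_0}$ be uniform on the unit sphere, and let $Y$ be a uniform sign, all independent. Put $x_0=0$, $B_0=\ball(0,R)$ and $B_j=\ball(2hu_j,R)$. The hyperplane $\langle u_j,\cdot\rangle=h$ bisects the centers of $B_0$ and $B_j$. Define
\begin{align*}
E_j^+&=\{z\in B_j:\ z\notin B_0\ \text{ or }\ \langle u_j,z\rangle>h+s\},\\
E_j^-&=\{z\in B_j:\ z\notin B_0\ \text{ or }\ \langle u_j,z\rangle\geq h-s\}.
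\end{align*}
Let $g^\circ=Y\mathbf 1_{B_0}$. Let $g$ equal $-Y$ on $\bigcup_jE_j^+$ and $g^\circ$ elsewhere. Let $b$ equal $-Y$ on $\bigcup_jE_j^-$ and $g^\circ$ elsewhere.

Let $j^*$ be the first index with $\langle u_j,X\rangle\geq t_0\|X\|$. It exists with probability at least $1-e^{-5}$. Define $\tilde g,\tilde b$ like $g,b$, but using only the index $j^*$, and set $\tilde g=\tilde b=g^\circ$ if there is no such index. Let $A$ be the event that $j^*$ exists and $|\langle u_{j^*},X\rangle-h|\leq r$. On $A$, let $Z$ be the projection of $X$ onto the hyperplane $\langle u_{j^*},\cdot\rangle=h$. Otherwise, let $Z=X$.

\emph{Proof of (G2).} We claim that
\[
E_j^+\subset E_j^-\subset C_j:=\{z\neq0:\ \langle u_j,z\rangle\geq t_1\|z\|\}.
\]
If $z\in E_j^-\cap B_0$, then $\langle u_j,z\rangle\geq h-s=t_1R\geq t_1\|z\|$. If $z\in B_j\setminus B_0$, then $\|z\|>R\geq2h$, and
\[
4h\langle u_j,z\rangle\geq\|z\|^2-R^2+4h^2\geq\frac{4h^2\|z\|}R .
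\]
Since $h/R\geq t_1$, the claim follows. A fixed $z$ lies in $\bigcup_jC_j$ with probability at most $n_0\Psi(t_1)\leq q/2$, which gives the first inequality of (G2). For the second, condition on $(X,Y,j^*,u_{j^*})$. Each remaining $u_j$ is either uniform, or uniform conditioned on an event of probability $1-\Psi(t_0)\geq1/2$. Thus $z$ lies in $\bigcup_{j\neq j^*}C_j$ with conditional probability at most $q$.

\emph{Proof of (G1).} Let $A_0$ be the event that $|\,\|X\|-\sqrt d\,|\leq w$ and $X\notin\bigcup_jC_j$. Since $\E(\|X\|-\sqrt d)^2\leq\E(\|X\|^2-d)^2/d=2$, we have $\Prob(A_0^c)\leq2/w^2+q/2\leq0.03$.

On $A_0$, we have $\langle u_j,X\rangle<t_1R=h-s$ for all $j$. The ball $\ball(X,2s)$ is then contained in $B_0$ and misses every $E_j^+$, so $g=Y$ on it. With $\lambda=1/(4s^2)$, the supremum in (G1) is $0$ on $A_0$ and at most $1$ elsewhere. The left-hand side of (G1) is therefore at most $0.36+0.03=0.39$.

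If $A_0$ holds and $j^*$ exists, then
\[
0\leq h-\langle u_{j^*},X\rangle\leq t_0(R-\|X\|)+1.1s\leq4wt_0+1.1s=r .
\]
Hence $\Prob(A)\geq1-0.03-e^{-5}\geq0.96$, and (G1) holds with $\gamma=0.48-0.39=0.09$.

\emph{Proof of (G3).} On $A$, let $v=-Z$ and $v'=2hu_{j^*}-Z$ be the centers of $B_0$ and $B_{j^*}$ as seen from $Z$. The functions $\tilde g(Z+\cdot)$ and $\tilde b(Z+\cdot)$ are determined by $(v,v',Y)$. By the definition of $E_j^\pm$, replacing $(v,v',Y)$ by $(v',v,-Y)$ exchanges them. Given $A$, the sign $Y$ is uniform and independent of $(v,v')$. It thus remains to show that $(v,v')$ is exchangeable given $A$.

The construction commutes with orthogonal maps. So $(v,v')$ has the conditional law of $(Ov,Ov')$, where $O$ is an independent Haar orthogonal matrix. Since $\|v\|=\|v'\|$, a reflection $\Sigma$ exchanges $v$ and $v'$. Given $(v,v')$, the matrix $O\Sigma$ is again Haar distributed. Hence $(Ov,Ov')$ has the same law as $(Ov',Ov)$.
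\end{proof}

\section{Application to WDRO}\label{sec:proofs}

\subsection{Approximation and stochastic gradient method}\label{sub:proof_upper}

\begin{proof}[Proof of \Cref{th:approx}]
Let $\varphi=\ell(\theta,\cdot,\cdot)$. The expected loss of $f_{\theta,t}$ is $K_t\varphi$. Item 1 follows from \eqref{eq:weak} applied to $K_t\varphi$ and from the first inequality in \eqref{eq:chain}. Item 2 follows from \Cref{lem:compare} by taking the infimum over $u>0$.
\end{proof}

\begin{proof}[Proof of \Cref{th:sgd}]
Risks lie in $[0,1]$, so we may assume $\Delta_\beta<1$. Let $F_j(\theta):=\lambda_j\rho+\E\widehat H(\theta)$, for a batch at level $\lambda_j$. By \Cref{lem:sampling} and \eqref{eq:weak}, for all $j$ and $\theta$,
\begin{equation}\label{eq:sandwich}
\Risk(f_{\theta,t_j})-\frac\eta2\leq F_j(\theta)\leq F^\beta(\theta,\lambda_j)+\frac\eta2 .
\end{equation}

Fix $\theta\in\Theta$, and take $\lambda^*$ from \Cref{lem:compare} for $\varphi=\ell(\theta,\cdot,\cdot)$. Let $j$ be the integer for which $u:=j\eta-\lambda^*\rho$ lies in $(\Delta_\beta/2,\Delta_\beta/2+\eta]$. Then $0<j\eta\leq2$, so $1\leq j\leq J$. The lemma gives
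\[
F^\beta(\theta,\lambda_j)\leq\Risk(f_\theta)+\Delta_\beta+\eta .
\]

The function $\widehat H$ is convex, and $\nabla\widehat H$ is a subgradient of norm at most $G$. The standard bound for averaged projected stochastic subgradient descent \cite{nemirovski2009} yields
\[
\E F_j(\bar\theta_j)\leq F_j(\theta)+\frac{GD}{\sqrt N}\leq F_j(\theta)+\eta .
\]
Since $\widehat H\in[0,1]$, Hoeffding's lemma gives $\E\max_i|\widehat F_i-F_i(\bar\theta_i)|\leq\sqrt{\log(2J)/(2N)}\leq\eta/2$. It follows that $\E F_{\hat\jmath}(\bar\theta_{\hat\jmath})\leq\E F_j(\bar\theta_j)+\eta$. With \eqref{eq:sandwich},
\[
\E\,\Risk(\hat f)\leq F_j(\theta)+\frac{5\eta}2\leq F^\beta(\theta,\lambda_j)+3\eta\leq\Risk(f_\theta)+\Delta_\beta+4\eta .
\]
We take the infimum over $\theta$. The algorithm draws $2JN$ batches, which gives the stated counts.
\end{proof}

\subsection{Query complexity}\label{sub:proof_complexity}

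For both upper bounds, we use \Cref{th:sgd} with $V=0$, the reference \eqref{eq:ref2} and $\eta=\varepsilon/8$. If $\Delta_\beta\leq\varepsilon/2$ on the class under consideration, then
\begin{equation}\label{eq:upper}
\log T^*\leq d\log\Big(1+\frac4{d\beta}\Big)+C\log(1/\varepsilon).
\end{equation}

\begin{proof}[Proof of \Cref{th:fisher}]
\emph{Upper bound.} If $\sqrt{\rho I}\leq d$, take $\beta=\varepsilon/\sqrt{\rho I}$. The first term in \eqref{eq:upper} is then at most $4\mathcal E$. Otherwise, take $\beta=\varepsilon^2/(8d)$. That term is then $d\log(1+32/\varepsilon^2)\leq2d\log(1+6/\varepsilon)\leq12\mathcal E$.

\emph{Lower bound.} Put $\kappa=\min\{\sqrt{\rho I},d\}/\varepsilon$ and $C_0=96^4$, so that $\mathcal E=d\log(1+\kappa/d)\leq\kappa$. If $\kappa<5C_0$, the claim follows from $T^*\geq1$. Otherwise, set
\[
k=\Big\lfloor\min\Big\{\frac d2,\frac\kappa{C_0}\Big\}\Big\rfloor\geq5,\qquad\delta=12\sqrt{\frac k\kappa},\qquad\alpha=\frac{24\varepsilon}\delta .
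\]
Then $8\delta\leq(k/\kappa)^{1/4}<1$. Moreover $k/\kappa\geq\min\{\varepsilon/4,1/(2C_0)\}\geq4\varepsilon^2$, so $\alpha\leq1$. Dilate the gadget of \Cref{lem:spheres} so that $\alpha r^2=\rho$. With $d'=2k$,
\[
\rho\cdot\frac{\alpha d'}{\tau^2}=\frac{32\alpha^2k^2}{\delta^2}=\frac{32}{36}(\varepsilon\kappa)^2<\rho I,\qquad\frac{\alpha\gamma}3=\varepsilon .
\]
\Cref{lem:reduction} gives $T^*>\gamma/(2q)=(8\delta)^{-(k-3)/2}/128$, whence
\[
\log(128\,T^*)\geq\frac{k-3}8\log\frac\kappa k\geq\frac k{20}\log\frac\kappa k .
\]
If $\kappa/C_0\leq d/2$, the right-hand side is at least $\kappa/(40C_0)\geq\mathcal E/(40C_0)$. Otherwise $k\geq d/4$ and $\kappa/k\geq2\kappa/d\geq1+\kappa/d$, so it is at least $\mathcal E/80$.
\end{proof}

\begin{proof}[Proof of \Cref{th:gauss}]
\emph{Upper bound.} By \eqref{eq:Delta} and $\Fish(P)\leq d/\tau^2$, each of the choices
\[
\beta=\frac\varepsilon{s\sqrt d},\qquad\beta=\frac{\varepsilon^2}{8d},\qquad\beta=\frac{\varepsilon^2}{4s^2\sqrt d}
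\]
ensures $\Delta_\beta\leq\varepsilon/2$ on $\mathcal G_\tau$. With the largest of them, the first term in \eqref{eq:upper} is at most $4/\beta\leq32\varepsilon^{-2}\mathcal E'$.

\emph{Lower bound.} Since $\mathcal G_{\tau'}\subset\mathcal G_\tau$ for $\tau'\geq\tau$, the case $s>\sqrt d$ reduces to $s=\sqrt d$. For $s\leq\sqrt d$, consider \Cref{lem:decoys} with $s/1.2$ in place of $s$. Its visibility satisfies $q\leq12\exp(-10^{-5}\mathcal E'/1.44)$. If $q>0.02$, then $\mathcal E'$ is bounded by an absolute constant, and the claim follows from $T^*\geq1$. Otherwise, dilate the gadget by $\tau$, so that $r^2=\rho$. Apply \Cref{lem:reduction} with $\alpha=1$ and $I=\infty$. Since $\gamma/3=0.03\geq\varepsilon$, we obtain $T^*>0.045/q$.
\end{proof}

\begin{proof}[Proof of \Cref{prop:proper}]
Let $r=\sqrt\rho$. Let $\Xi$ be a homogeneous Poisson process on $\R^d$ with an average of $3$ points in a ball of radius $r$, and let $\sigma$ be an independent uniform bit. In \eqref{eq:two_models}, take
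\[
f_\sigma\equiv1,\qquad f_{1-\sigma}(z)=1-2\big(1-2\dist(z,\Xi)/r\big)_+ .
\]
Then $\Risk^*=0$, and $f_\theta$ has loss $|\theta-\sigma|$ on $\Xi$. Compare with the experiment in which $f_0=f_1\equiv1$. There, the queries and the output are independent of $(\Xi,\sigma)$, and each query lies within $r/2$ of $\Xi$ with probability at most $3\cdot2^{-d}$. Hence $\E|\hat\theta-\sigma|\geq1/2-3T2^{-d}$.

The adversary moves $\xi$ to the nearest point of $\Xi$ whenever that point is within distance $r$. This fails with probability $e^{-3}$. Therefore $\E\,\Risk(f_{\hat\theta})\geq1/2-e^{-3}-3T2^{-d}$, which exceeds $1/4$ if $T\leq2^d/15$.
\end{proof}

\section{Conclusion}

For the quadratic cost and bounded losses that are convex and Lipschitz in the parameter, sampled entropic smoothing competes with the unregularized optimum once its output is randomized. Under a Fisher information bound $I$, the level $\beta=\varepsilon/\sqrt{\rho I}$ is enough. For $d\geq10$ and small $\varepsilon$, the method with a suitable level is optimal among all learners, up to a constant in the exponent and a polynomial factor in $1/\varepsilon$. On data with Gaussian noise, at fixed radius, noise level and accuracy, improper learning lowers the exponent from order at least $d$ to order $\sqrt d$.

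We have not determined the sharp constants in the exponents, nor the dependence on $\varepsilon$ for the class $\mathcal G_\tau$. Our lower bounds do not cover a known feature distribution. For losses that are nonconvex in $\theta$, \Cref{th:approx} and \Cref{lem:sampling} remain valid, but the smoothed objective still has to be minimized.

\end{document}
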